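# Affine routing in robust network design: exact worst-case gaps to static and dynamic routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Affine routing is a tractable compromise between static and dynamic routing in robust network design. We determine how much it can gain over the former and lose against the latter, in directed networks with splittable flows and linear capacity costs. For every demand polytope, both worst-case cost ratios are values of linear programs whose size is polynomial in the number of commodities and of vertices of the polytope. This holds over all networks and over acyclic networks. The result follows from a theorem that gives the exact gap between any two routing schemes defined by linear spaces of decision rules. We deduce necessary and sufficient conditions for affine and static routing to have the same optimal cost in every acyclic network, and in every network. The first condition is the counterpart for costs of a theorem of Poss and Raack on sets of routings. The second is much stronger, because directed cycles can make affine routing cheaper. Finally, we give a sharp bound for down-closed polytopes and exact gaps for budgeted uncertainty sets with an integer budget of at least two and a common relative deviation of at most one half.

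**Keywords:** Robust optimization; Network design; Affine routing; Static routing; Optimality gap; Demand polytope.

## 1 Introduction

Network design asks for the cheapest arc capacities that allow a set $K$ of commodities to be routed. Capacities are usually bought before the traffic is known. The robust version of the problem therefore requires them to suffice for every demand vector in a polytope $\mathcal D$.

The resulting cost depends on how the routing may react to the demand. *Static routing*, studied by Ben-Ameur and Kerivin [4], splits each commodity over paths in fixed proportions. *Dynamic routing* chooses a new flow for each demand vector, which makes the problem hard, see Chekuri et al. [9]. Ouorou and Vial [17] apply the decision rules of Ben-Tal et al. [5] and let the flows depend affinely on the whole demand vector. This is *affine routing*. The three optimal costs satisfy
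$$opt_{dyn}\le opt_{aff}\le opt_{stat}.$$

The two outer terms have been compared many times. Goyal et al. [12] show that their worst-case ratio in undirected graphs is logarithmic in the number of nodes. In directed graphs it has order $\sqrt{|K|}$, by Azar et al. [3] and Al-Najjar et al. [1]. Frangioni et al. [11] prove that the two costs agree when the dominant vertices of $\mathcal D$ have disjoint supports.

Less is known about the middle term. Let $\mathcal D_0^k=\{d\in\mathcal D:d^k=0\}$. Poss and Raack [19, Proposition 9 and Theorem 10] show that, in an acyclic graph offering two paths to each commodity, all affine routings are static if and only if
$$\dim \mathcal D_0^k=|K|-1\qquad\text{for all }k\in K. \tag{1}$$
They also show that all dynamic routings are affine exactly when $\mathcal D$ is a simplex. These results describe sets of routings. When the conditions fail, they do not tell whether the costs differ, and [19] leaves the size of the gaps aside.

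Later, Poss [18] compares several further routing sets. Al-Najjar et al. [2] make affine routing cheaper by relaxing flow conservation and by aggregating demands. Outside network design, Bertsimas and Goyal [6] bound the loss of affine rules in covering problems. Leclère [14] characterizes when affine rules are exact for all affine right-hand sides, and shows that his conditions need not be necessary when some right-hand sides are fixed, as they are in flow problems.

In this paper we fix $\mathcal D$ and determine the worst-case gaps over all directed networks and over all acyclic ones. Section 2 introduces a class of routing schemes that contains the three above. Section 3 proves that the gap between any two such schemes is the least norm of a linear conversion of one into the other (Theorem 7). The main step is to build networks in which no better conversion exists.

Section 4 turns this into compact linear programs for affine routing. It also shows that the gap to static routing vanishes under simple conditions on the set $M$ of undominated vertices of $\mathcal D$. Assuming that no demand is identically zero, Theorem 9 states the following.

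- $opt_{aff}=opt_{stat}$ in every acyclic network if and only if $\dim(\mathcal D_0^k\cup M)=\dim\mathcal D_0^k+1$ for all $k$.
- $opt_{aff}=opt_{stat}$ in every network if and only if the vectors in $M$ have pairwise disjoint supports.

Section 5 evaluates the gaps for several families of polytopes.

Our results also correct a statement of [19]. Proposition 8 there asserts that $opt_{aff}=opt_{stat}$ whenever $\mathcal D$ contains the origin and a positive multiple of each unit vector. This is true in acyclic networks. With cycles, the ratio can exceed $\sqrt{|K|}-\frac12$ for infinitely many values of $|K|$. All our references to [19] concern the report version.

The proof of Theorem 7 draws on several classical ideas. Arc costs are derived from node potentials, as in the metric inequalities of Iri [13] and of Onaga and Kakusho [15]. Commodities cross a box in different directions, as in the multicut instances of Saks et al. [20]. Cycles are removed by the time expansion of Ford and Fulkerson [10]. The statement itself resembles Blackwell's comparison of experiments through positive maps [8].

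## 2 Robust network design with linear routing schemes

Let $\mathcal D\subset\mathbb R_+^K$ be a polytope with vertex set $X$. We assume throughout that $u_k:=\max_{d\in\mathcal D}d^k>0$ for all $k$, and we fix $v_k\in X$ with $v_k^k=u_k$. We write $e^k$ for the unit vectors, $\delta_k\in\mathbb R^X$ for the function $d\mapsto d^k$, and $\|\cdot\|$ for the maximum norm on $\mathbb R^X$. For a tuple $g=(g_k)_{k\in K}$ of non-negative functions on $X$ we put $\|g\|:=\|\sum_kg_k\|$.

A *network* is a finite directed graph with arc set $A$, costs $\kappa\in\mathbb R_+^A$, and terminals $s(k)\ne t(k)$ such that an $s(k)$–$t(k)$ path exists for each $k$. A *routing* is a family of functions $f_a^k\in\mathbb R_+^X$ such that, for each $k$ and each node $y$,
$$\sum_{a\text{ leaving }y}f_a^k-\sum_{a\text{ entering }y}f_a^k=\begin{cases}\delta_k&y=s(k),\\-\delta_k&y=t(k),\\0&\text{otherwise.}\end{cases}\tag{2}$$
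It requires capacity $\|f_a\|$ on arc $a$, where $f_a=(f_a^k)_k$. Its cost is $\sum_a\kappa_a\|f_a\|$.

A *scheme* is a family $W=(W_k)_{k\in K}$ of linear subspaces of $\mathbb R^X$ with $\delta_k\in W_k$. We write $W_k^+=W_k\cap\mathbb R_+^X$ and $W^+=\prod_kW_k^+$. A *$W$-routing* is a routing with $f_a\in W^+$ for all $a$, and $opt_W$ is the least cost of such a routing.

Static routing is the scheme $W_k=\mathbb R\delta_k$, and dynamic routing is $W_k=\mathbb R^X$. For affine routing, $W_k$ consists of the restrictions of affine functions to $X$. In all three cases a routing on $X$ extends to $\mathcal D$ by convex combinations and needs no further capacity, see [19, Lemma 2]. One obtains other schemes by letting each commodity react to a prescribed set of demands that includes its own.

For two schemes $U$ and $W$, let $\operatorname{gap}(U,W)$ be the least number $\rho$ such that $opt_U\le\rho\cdot opt_W$ in every network. Define $\operatorname{gap}_{ac}(U,W)$ in the same way for acyclic networks. The following example shows that the two numbers can differ.

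**Example 1.** Let $K=\{1,2,3\}$ and $\mathcal D=\{d\in[0,1]^3:d^1+d^2+d^3\le2\}$. Take three disjoint arcs $r_{kh}$ of cost one, indexed by the pairs $\{k,h\}\subset K$. For each $k$ add new nodes $s(k)$ and $t(k)$. Add arcs of cost zero from $s(k)$ to the tails of the two arcs $r_{kh}$, from their heads to $t(k)$, and from $t(k)$ to $s(k)$.

Let commodity $k$ send $(1+d^k-d^h)/3$ through $r_{kh}$ for both $h\ne k$, and return $(2-d^1-d^2-d^3)/3$ on the arc $(t(k),s(k))$. This is an affine routing. Each arc $r_{kh}$ has load $2/3$, so $opt_{aff}\le2$.

In a static routing, the shares of commodity $k$ on its two arcs $r_{kh}$ add up to at least one. Since $e^k+e^h\in\mathcal D$, the capacity of $r_{kh}$ is at least the sum of the shares of $k$ and $h$. Hence $opt_{stat}\ge3$.

This polytope satisfies (1) and the hypothesis of [19, Proposition 8]. The argument for equal costs given there assumes that circulations can be removed from a routing. Removing them, however, need not preserve affinity. The return arcs in Example 1 imitate the relaxed flow conservation of [2].

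## 3 Gaps between routing schemes

Throughout this section, $U$ and $W$ are arbitrary schemes.

### 3.1 Conversions

A *conversion* from $W$ to $U$ is a family $T=(T_k)$ of linear maps $T_k:W_k\to U_k$ with $T_k(W_k^+)\subseteq U_k^+$ and $T_k\delta_k=\delta_k$. For instance, $T_kg=g(v_k)\delta_k/u_k$ is a conversion. Consider the polytope $B(W)=\{g\in W^+:\|g\|\le1\}$, and put
$$|T|=\max_{g\in B(W)}\|(T_kg_k)_k\|,\qquad \Lambda(U,W)=\min_T|T|.$$

Let $\mathcal G$ be the vertex set of $B(W)$, and let $\mathcal H_k$ be a finite set generating the cone $W_k^+$. Then $\Lambda(U,W)$ is the value of the following linear program in $\rho$ and the linear maps $T_k$:
$$\begin{aligned}\min\ &\rho\\ \text{s.t. }&\textstyle\sum_k(T_kg_k)(v)\le\rho&&g\in\mathcal G,\ v\in X,\\&(T_k\gamma)(v)\ge0&&k\in K,\ \gamma\in\mathcal H_k,\ v\in X,\\&T_k\delta_k=\delta_k&&k\in K.\end{aligned}\tag{3}$$
Testing with the tuple whose only non-zero component is $\delta_k/u_k$ gives $\Lambda(U,W)\ge1$.

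To treat acyclic networks we use the scheme $W^\circ$ given by
$$W_k^\circ=\{g\in W_k:g(v)=0\text{ for all }v\in X\text{ with }v^k=0\}.$$

**Lemma 1.** *We have $\operatorname{gap}(U,W)\le\Lambda(U,W)$ and $\operatorname{gap}_{ac}(U,W)\le\Lambda(U,W^\circ)$.*

*Proof.* Let $f$ be a $W$-routing and $T$ a conversion. Applying $T_k$ to (2) shows that the functions $T_kf_a^k$ form a $U$-routing. It needs capacity at most $|T|\,\|f_a\|$ on arc $a$.

If $v^k=0$, then $f^k(v)$ is a non-negative circulation, and it vanishes when the network is acyclic. In that case $f$ is a $W^\circ$-routing, and the first argument applies to $W^\circ$. □

We now dualize (3). Let $Z_k$ be the dual space of $U_k$, let $Z=\bigoplus_kZ_k$, and let $P_k$ be the projection onto the summand $Z_k\subseteq Z$. For $\xi\in Z$ define
$$c(\xi)=\max_{\varphi\in B(U)}\sum_k(P_k\xi)(\varphi_k).$$
The function $c$ is non-negative and sublinear, and
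$$\sum_k(P_k\xi)(\varphi_k)\le c(\xi)\,\|\varphi\|\qquad\text{for all }\varphi\in U^+.\tag{4}$$

**Lemma 2.** *There are vectors $w_k\in Z_k$ and finitely many pairs $(g^j,\xi^j)\in W^+\times Z$ such that*
$$\sum_jg_k^j(d)\,\xi^j=d^kw_k\qquad k\in K,\ d\in X,\tag{5}$$
$$\sum_j\|g^j\|\,c(\xi^j)\le1,\qquad\sum_kw_k(\delta_k)=\Lambda(U,W).\tag{6}$$

*Proof.* Take an optimal dual solution of (3). It consists of multipliers $\mu_{gv}\ge0$ with sum one, multipliers $\nu_{k\gamma v}\ge0$, and vectors $w_k\in Z_k$ with $\sum_kw_k(\delta_k)=\Lambda(U,W)$. The dual constraints say that, for each $k$ and each linear map $S:W_k\to U_k$,
$$\sum_{g,v}\mu_{gv}(Sg_k)(v)-\sum_{\gamma,v}\nu_{k\gamma v}(S\gamma)(v)=w_k(S\delta_k).$$
Let $\mathrm{ev}_{kv}\in Z_k$ denote evaluation at $v$. Fix $d\in X$ and use the maps $S\gamma=\gamma(d)\varphi$ for all $\varphi\in U_k$. This yields
$$\sum_{g,v}\mu_{gv}\,g_k(d)\,\mathrm{ev}_{kv}-\sum_{\gamma,v}\nu_{k\gamma v}\,\gamma(d)\,\mathrm{ev}_{kv}=d^kw_k.\tag{7}$$

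Put $\mathrm{ev}_v=\sum_k\mathrm{ev}_{kv}$. For $\gamma\in W_k^+$, let $[\gamma]_k$ be the tuple with $k$-th component $\gamma$ and all other components zero. We take all pairs of the three types
$$(\mu_{gv}\,g,\ \mathrm{ev}_v),\qquad(\mu_{gv}[g_k]_k,\ \mathrm{ev}_{kv}-\mathrm{ev}_v),\qquad(\nu_{k\gamma v}[\gamma]_k,\ -\mathrm{ev}_{kv}).$$
Then (5) is (7). We have $c(\mathrm{ev}_v)\le1$. The vectors in the last two types are negative sums of evaluations, so $c$ vanishes on them. This gives (6). □

### 3.2 Worst-case networks

Fix the data of Lemma 2. We call a network *geometric of length $N$* if it has the following form.

- It has $2|K|$ distinct terminals. All other nodes are called *inner*.
- Each arc joins two inner nodes, or leads from a source to an inner node, or leads from an inner node to a sink.
- Each node $y$ has a position $z(y)\in Z$, with $z(s(k))=0$ and $z(t(k))=Nw_k$.
- For $a=(y,y')$ let $\Delta_a=z(y')-z(y)$. Then $\kappa_a=c(\Delta_a)$ if both ends are inner, and $\kappa_a=c(P_k\Delta_a)$ if one end is a terminal of $k$.

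**Lemma 3.** *In a geometric network of length $N$ we have $opt_U\ge N\Lambda(U,W)$.*

*Proof.* Let $f$ be a $U$-routing. No arc enters a source or leaves a sink. By (2), an arc at a terminal of $k$ therefore carries commodity $k$ only. Hence (4) gives $\kappa_a\|f_a\|\ge\sum_k(P_k\Delta_a)(f_a^k)$ for every arc. Summing over the arcs and using (2), we obtain
$$\sum_a\kappa_a\|f_a\|\ge\sum_k\big(P_kz(t(k))-P_kz(s(k))\big)(\delta_k)=N\sum_kw_k(\delta_k).\qquad\square$$

It remains to find geometric networks that have a cheap $W$-routing. We cannot build such a routing from paths, since flows with values in the cone $W_k^+$ need not decompose into paths. Instead, we spread each pair $(g^j,\xi^j)$ evenly over a large box. The next lemma controls what happens at the boundary.

Choose a basis $b_1,\dots,b_r$ of $Z$ that is a union of bases of the $Z_k$ and contains every non-zero $w_k$. Identify $Z$ with $\mathbb R^r$ through this basis. A *box* is a set $\Omega=\prod_i\{0,\dots,N_i-1\}$. For $y\in\mathbb Z^r$ put $\tau_y=\mathbf 1_{\Omega+y}-\mathbf 1_\Omega$. A *lattice flow* is a finitely supported non-negative function $\Psi$ on ordered pairs of distinct points of $\mathbb Z^r$. Its cost is $\sum\Psi(z,z')\,c(z'-z)$.

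**Lemma 4.** *For $\xi\in\mathbb R^r$ and $\varepsilon>0$ there is an integer $R$ with the following property. For every box $\Omega$ with all $N_i\ge R$, some lattice flow has net inflow $\sum_i\xi_i\tau_{b_i}$ and cost at most $(c(\xi)+\varepsilon)|\Omega|$.*

*Proof.* For a finitely supported function $\phi$ on $\mathbb Z^r$ with sum zero, let $\langle\phi\rangle$ be the infimum of the costs of lattice flows with net inflow $\phi$. This is a sublinear function of $\phi$. Put $C=\max_i\max\{c(b_i),c(-b_i)\}$. Sending one unit from $z$ to $z+y$ for every $z\in\Omega$, or in the opposite direction, gives
$$\langle\tau_y\rangle\le c(y)|\Omega|,\qquad\langle\pm\tau_{b_i}\rangle\le C|\Omega|.$$

Next, observe that
$$\tau_{y+b_i}-\tau_y-\tau_{b_i}=\sum_z\tau_y(z)\,(\mathbf 1_{\{z+b_i\}}-\mathbf 1_{\{z\}}).$$
Since $\sum_z|\tau_y(z)|\le2|y|_1|\Omega|/R$, it follows that
$$\langle\pm(\tau_{y+b_i}-\tau_y-\tau_{b_i})\rangle\le2C|y|_1|\Omega|/R.$$
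Adding these estimates along a shortest lattice path from $0$ to $\eta\in\mathbb Z^r$ gives
$$\Big\langle\sum_i\eta_i\tau_{b_i}-\tau_\eta\Big\rangle\le2C|\eta|_1^2|\Omega|/R.$$

Now let $m$ be a positive integer and $\eta_i=\lfloor m\xi_i\rfloor$. Write
$$\sum_i\xi_i\tau_{b_i}=\frac1m\tau_\eta+\frac1m\Big(\sum_i\eta_i\tau_{b_i}-\tau_\eta\Big)+\sum_i\Big(\xi_i-\frac{\eta_i}m\Big)\tau_{b_i}.$$
As $c(\eta/m)\le c(\xi)+rC/m$, we get
$$\frac1{|\Omega|}\Big\langle\sum_i\xi_i\tau_{b_i}\Big\rangle\le c(\xi)+\frac{2rC}m+\frac{2C|\eta|_1^2}{mR}.$$
Choose first $m$ and then $R$ so large that the right-hand side is smaller than $c(\xi)+\varepsilon$. □

**Lemma 5.** *For every $\varepsilon>0$ there is a geometric network, of some length $N$, with a $W$-routing of cost less than $(1+\varepsilon)N$.*

*Proof.* Choose $\varepsilon'>0$ with $\varepsilon'\sum_j\|g^j\|\le\varepsilon/2$. Let $R$ satisfy Lemma 4 for $\varepsilon'$ and all the $\xi^j$. For an integer $N\ge R$, let $\Omega$ be the box with side $N$ in the directions of the non-zero $w_k$ and side $R$ in all other directions. Let $\Psi_j$ be the lattice flow given by Lemma 4 for $\xi^j$.

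The inner nodes form a finite set $Y\subset\mathbb Z^r$, and each is its own position. We take $Y$ large enough to contain $\Omega$, the sets $\Omega+w_k$, and all points used by the $\Psi_j$. We include every arc between distinct inner nodes, every arc from a source to an inner node, and every arc from an inner node to a sink.

If $w_k=0$, route commodity $k$ along $s(k),0,t(k)$ at no cost. If $w_k\ne0$, define on the inner arcs
$$f_a^k=\frac N{|\Omega|}\sum_j\Psi_j(a)\,g_k^j\in W_k^+.$$
Let $\Omega_k$ be the set of points of $\Omega$ whose $w_k$-coordinate is zero, so that $|\Omega_k|=|\Omega|/N$. By (5), the net inflow of $f^k$ at a node $z$ is
$$\frac N{|\Omega|}\sum_i\Big(\sum_jg_k^j\,\xi_i^j\Big)\tau_{b_i}(z)=\frac{\delta_k}{|\Omega_k|}\,\tau_{w_k}(z)=\frac{\delta_k}{|\Omega_k|}\big(\mathbf 1_{\Omega_k+Nw_k}(z)-\mathbf 1_{\Omega_k}(z)\big).$$
For each $z\in\Omega_k$, put flow $\delta_k/|\Omega_k|$ on the arcs $(s(k),z)$ and $(z+Nw_k,t(k))$. The result is a $W$-routing.

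These two arcs have costs $c(P_kz)$ and $c(-P_kz)$. All coordinates of $P_kz$ lie in $[0,R]$, so both costs are bounded by a constant $C_R$ that does not depend on $N$. Thus the terminal arcs cost at most $2C_R\sum_ku_k$ in total. By the triangle inequality and (6), the inner arcs cost at most
$$\frac N{|\Omega|}\sum_j\|g^j\|\,(c(\xi^j)+\varepsilon')|\Omega|\le N(1+\varepsilon/2).$$
The claim follows for large $N$. □

### 3.3 Removing cycles

**Lemma 6.** *If $W=W^\circ$, then the network in Lemma 5 can be chosen acyclic.*

*Proof.* Start from the network and the routing $f$ constructed above. Let $o_y^k$ be the sum of $f_a^k$ over the inner arcs leaving $y\in Y$. This function vanishes wherever $\delta_k$ does, and $X$ is finite. Hence there is $b>0$ with $o_y^k\le b\delta_k$ for all $y$ and $k$.

For a positive integer $m$, take inner nodes $(y,i)$ with $y\in Y$ and $0\le i\le m$, where $(y,i)$ has position $y$. Join $(y,i)$ to $(y',i+1)$ for all $y,y'\in Y$ and $i<m$. Add all arcs from the sources and all arcs to the sinks. This is an acyclic geometric network of length $N$. Assign the following flows to commodity $k$.

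- The arc from $(y,i)$ to $(y',i+1)$, for $y'\ne y$, carries $f^k_{(y,y')}$.
- The arc from $(y,i)$ to $(y,i+1)$, whose cost is zero, carries $b\delta_k-o_y^k$.
- For $1\le i\le m$, the arc from $s(k)$ to $(y,i)$ carries $f^k_{(s(k),y)}$, and the arc from $(y,i)$ to $t(k)$ carries $f^k_{(y,t(k))}$.
- An additional $b\delta_k$ is put on the arcs from $s(k)$ to $(y,0)$ and from $(y,m)$ to $t(k)$.

All these functions lie in $W_k^+$. At $(y,0)$, inflow and outflow both equal $b\delta_k$. At $(y,i)$ with $i\ge1$, both equal $b\delta_k+f^k_{(y,t(k))}$, by (2) for $f$. The source emits $(m+b|Y|)\delta_k$.

Dividing by $m+b|Y|$ therefore gives a $W$-routing. Before the division, the cost is at most $m$ times the cost of $f$ plus a constant independent of $m$. For large $m$, the new routing thus costs less than $(1+\varepsilon)N$. □

**Theorem 7.** *For any two schemes $U$ and $W$ on $\mathcal D$,*
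$$\operatorname{gap}(U,W)=\Lambda(U,W)\qquad\text{and}\qquad\operatorname{gap}_{ac}(U,W)=\Lambda(U,W^\circ).$$

*Proof.* The upper bounds are Lemma 1. Lemmas 3 and 5 give $\operatorname{gap}(U,W)\ge\Lambda(U,W)/(1+\varepsilon)$ for every $\varepsilon>0$. For the second equation, apply Lemmas 2, 3 and 6 to $U$ and $W^\circ$, and use $opt_W\le opt_{W^\circ}$. □

*Remark 1.* On a fixed graph, $opt_U$ and $opt_W$ are continuous functions of $\kappa$. The gaps therefore remain the same if all arc costs are required to be positive.

## 4 Affine routings

### 4.1 A compact program for the gap

Program (3) can be very large, but it simplifies for the three classical schemes. For $d\in\mathcal D$ write $\hat d=(1,d)$, with the additional coordinate indexed by $0$. Let $Q$ be the cone generated by the vectors $\hat v$, $v\in X$. We identify affine functions on $\mathcal D$ with linear functionals on $\operatorname{span}Q$. Define
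$$L_k=\{0\}\quad\text{(general case)},\qquad L_k=\operatorname{span}\{\hat v:v\in X,\ v^k=0\}\quad\text{(acyclic case)}.$$

**Proposition 8.** *The value of*
$$\begin{aligned}\min\ &\rho\\\text{s.t. }&p_k\in Q,\quad p_k^k=1&&k\in K,\\&q_v\in Q,\quad q_v^0\le\rho&&v\in X,\\&q_v-v^kp_k\in Q+L_k&&k\in K,\ v\in X\end{aligned}\tag{8}$$
*is $\operatorname{gap}(stat,aff)$ in the general case and $\operatorname{gap}_{ac}(stat,aff)$ in the acyclic case.*

*Proof.* By Theorem 7, we must compute $\Lambda(stat,W)$, where $W_k$ is the space of functionals that vanish on $L_k$. The cone $W_k^+$ is the dual cone $(Q+L_k)^*$.

A linear map from $W_k$ to $\mathbb R\delta_k$ has the form $T_kg=g(p_k)\delta_k$, where $p_k\in\operatorname{span}Q$ is determined modulo $L_k$. The map preserves non-negativity exactly when $p_k\in Q+L_k$, and we may then take $p_k\in Q$. It fixes $\delta_k$ exactly when $p_k^k=1$.

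For $v\in X$, linear programming duality gives
$$\max\Big\{\sum_kv^kg_k(p_k):g_k\in(Q+L_k)^*,\ 1-\sum_kg_k\in Q^*\Big\}=\min\big\{q^0:q\in Q,\ q-v^kp_k\in Q+L_k\text{ for all }k\big\}.$$
The maximum of the left-hand side over $v$ is $|T|$. □

Membership in $Q$ or in $Q+L_k$ can be written with $|X|$ multipliers. Hence (8) has size polynomial in $|K|$ and $|X|$.

### 4.2 Equality with static routing

A vertex $v$ is *undominated* if no $d\in\mathcal D\setminus\{v\}$ satisfies $d\ge v$. This refers to total domination in the sense of Oriolo [16]. Let $M$ be the set of undominated vertices. We need two elementary facts.

**(A)** *Every $d\in\mathcal D$ satisfies $d\le z$ for some $z\in\operatorname{conv}M$.* Choose $z\in\mathcal D$ with $z\ge d$ and largest coordinate sum. Write it as a convex combination of vertices with positive weights. If one of these vertices could be increased within $\mathcal D$, then so could $z$.

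**(B)** *If $v\in M$ and $q\in Q$ satisfy $q^0\le1$ and $q^k\ge v^k$ for all $k$, then $q=\hat v$.* Since $v\ne0$, we have $q=\lambda\hat z$ with $0<\lambda\le1$ and $z\in\mathcal D$. Then $z\ge\lambda z\ge v$, which forces $z=v$ and $\lambda=1$.

Below, $\dim$ denotes the dimension of the affine hull, with $\dim\emptyset=-1$.

**Theorem 9.** *Let $\mathcal D$ be a demand polytope with $u_k>0$ for all $k$.*

*(a) We have $opt_{aff}=opt_{stat}$ in every acyclic network if and only if*
$$\dim(\mathcal D_0^k\cup M)=\dim\mathcal D_0^k+1\qquad\text{for all }k\in K.$$

*(b) We have $opt_{aff}=opt_{stat}$ in every network if and only if the vectors in $M$ have pairwise disjoint supports.*

*Proof.* By (A), each set $M_k=\{v\in M:v^k>0\}$ is non-empty. We claim that, in both cases, (8) has value one if and only if
$$\text{for each }k,\text{ the vectors }\hat v/v^k,\ v\in M_k,\text{ are congruent modulo }L_k.\tag{9}$$

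*Necessity.* Take a solution of (8) with $\rho=1$, and let $v\in M$. Vectors in $Q+L_k$ have a non-negative $k$-th coordinate. Thus $q_v^k\ge v^k$ for all $k$, and (B) gives $q_v=\hat v$.

Now let $v\in M_k$. The vector $\hat v-v^kp_k$ lies in $Q+L_k$, and its $k$-th coordinate is zero. In the acyclic case, every such vector belongs to $L_k$. In the general case, $\hat v$ is the sum of this vector and $v^kp_k$, and both lie in $Q$. As $\hat v$ spans an extreme ray of $Q$, the vector $p_k$ is a multiple of $\hat v$, so $p_k=\hat v/v^k$. In both cases $\hat v/v^k$ is congruent to $p_k$ modulo $L_k$.

*Sufficiency.* For each $k$, let $p_k$ be one of the vectors in (9). For $v\in M$, the vector $\hat v-v^kp_k$ lies in $L_k$ if $v^k>0$, and in $Q$ otherwise. Hence $\hat z-z^kp_k\in Q+L_k$ for all $z\in\operatorname{conv}M$. Given $d\in X$, choose $z\ge d$ as in (A) and put $q_d=\hat z$. Then
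$$q_d-d^kp_k=(\hat z-z^kp_k)+(z^k-d^k)p_k\in Q+L_k.$$
So $\rho=1$ is feasible, and the claim is proved.

In the general case, (9) says that $|M_k|=1$ for all $k$, which is (b). In the acyclic case, $L_k$ has dimension $\dim\mathcal D_0^k+1$, lies in the hyperplane $p^k=0$, and contains $\hat v$ for all $v\in M\setminus M_k$. Therefore (9) says that adding the vectors $\hat v$, $v\in M$, to $L_k$ raises its dimension by exactly one. This is (a). □

If $M$ affinely spans $\mathbb R^K$, the condition in (a) is exactly (1). Thus, for such polytopes, the condition of Poss and Raack is also necessary for equal costs in all acyclic networks. At the other extreme, suppose that all demands in $\mathcal D$ are positive. Then both (a) and (b) say that $\mathcal D$ has a greatest element.

**Example 2.** Let $\mathcal D$ have the vertices $e^1,e^2,e^3,e^1+e^2,e^1+e^3$, so that $M=\{e^1+e^2,e^1+e^3\}$. The face $\mathcal D_0^1$ is a segment, and (1) fails. However, $\mathcal D_0^1\cup M$ spans the plane $d^2+d^3=1$, and $\mathcal D_0^2$ and $\mathcal D_0^3$ are facets. Hence affine and static routing cost the same in every acyclic network. The supports of the two vectors in $M$ meet, so affine routing is strictly cheaper in some network with cycles.

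**Corollary 10.** *Affine and static routing have the same optimal cost in every network if and only if dynamic and static routing do.*

*Proof.* One direction follows from $opt_{dyn}\le opt_{aff}\le opt_{stat}$. For the other, Theorem 9(b) shows that each $M_k$ has a single element. The rest is the result of [11], whose proof is short. Given a dynamic routing $f$, route commodity $k$ statically with the unit flow $f^k(v)/v^k$, where $M_k=\{v\}$. The capacities of $f$ suffice for this routing on $M$, and hence on $\mathcal D$ by (A). □

### 4.3 Equality with dynamic routing

For the second gap, cycles make no difference.

**Proposition 11.** *Both $\operatorname{gap}(aff,dyn)$ and $\operatorname{gap}_{ac}(aff,dyn)$ equal*
$$\min_\beta\ \max_{d\in X}\ \sum_{v\in X}\max_{k\in K}\beta_{vk}(d),\tag{10}$$
*where the $\beta_{vk}$ are affine functions, non-negative on $\mathcal D$, with $\sum_vv^k\beta_{vk}=\delta_k$ for all $k$.*

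*Proof.* A conversion from dynamic to affine routing is determined by the functions $\beta_{vk}=T_k\mathbf 1_{\{v\}}$, subject to the stated constraints. The polytope $B(dyn)$ is a product of simplices, one for each $v\in X$. Hence $|T|$ is the objective in (10).

Passing to $dyn^\circ$ deletes the functions $\beta_{vk}$ with $v^k=0$. These can be set to zero in (10) without loss. Theorem 7 completes the proof. □

Problem (10) is again a linear program of size polynomial in $|K|$ and $|X|$. Its value is one exactly when $opt_{aff}=opt_{dyn}$ in every network. It also yields a counterpart for costs of the simplex criterion in [19, Proposition 11].

**Corollary 12.** *If $opt_{aff}=opt_{dyn}$ in every acyclic network, then $M$ is affinely independent. If $\mathcal D$ lies in the affine hull of $M$, then $opt_{aff}=opt_{dyn}$ holds in every network if and only if $\mathcal D$ is a simplex.*

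*Proof.* Let $\beta$ have value one in (10). For $z\in M$ put $\lambda_v=\max_k\beta_{vk}(z)$. The vector $q=\sum_v\lambda_v\hat v$ satisfies $q^0\le1$ and $q^k\ge z^k$ for all $k$. By (B) we have $q=\hat z$. Since $z$ is a vertex, $\lambda_v=0$ for all $v\ne z$.

For each $z\in M$, choose $k$ with $z^k>0$ and put $\beta_z=\beta_{zk}$. By the preceding paragraph, $\beta_z$ equals one at $z$ and zero at all other points of $M$. Hence $M$ is affinely independent.

If $\mathcal D$ lies in the affine hull of $M$, the $\beta_z$ are its barycentric coordinates. They are non-negative on $\mathcal D$, so $\mathcal D=\operatorname{conv}M$ is a simplex. Conversely, on a simplex every function of the vertices is affine. □

## 5 Gaps for particular uncertainty sets

In this section we write $n=|K|$.

### 5.1 Down-closed polytopes

A polytope $\mathcal D$ is *down-closed* if $d\in\mathcal D$ and $0\le d'\le d$ imply $d'\in\mathcal D$. Such polytopes satisfy (1), so affine routing gains nothing in acyclic networks. With cycles, it can save almost half of the cost, but no more.

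**Proposition 13.** *If $\mathcal D$ is down-closed, then $\operatorname{gap}(stat,aff)\le2$. For $\mathcal D=\{d\in[0,1]^K:\sum_kd^k\le\Gamma\}$ with an integer $2\le\Gamma<n$,*
$$\operatorname{gap}(stat,aff)=2-\frac{\Gamma-1}{n-1}.$$

*Proof.* For the first claim, take $p_k=(1/u_k,e^k)$ and $q_v=(2,v)$ in (8). These vectors lie in $Q$, and so does
$$q_v-v^kp_k=(1,v-v^ke^k)+(1-v^k/u_k)(1,0).$$

For the second claim, put $b=(\Gamma-1)/(n-1)$ and $p_k=(1,\ b\mathbf 1+(1-b)e^k)\in Q$. Each vertex $v$ is a 0/1 vector whose support lies in some set $S$ of size $\Gamma$. Put $q_v=(2-b,\ b\mathbf 1+(1-b)\mathbf 1_S)$. For $k\in S$ we have $q_v-p_k=(1-b)(1,\mathbf 1_{S\setminus\{k\}})\in Q$, and therefore also $q_v\in Q$. Thus $\rho=2-b$ is feasible.

Conversely, consider any solution of (8) and fix $k$. For $h\ne k$ choose a vertex $v$ with $v^k=v^h=1$. The functionals $p\mapsto p^0-p^h$ and $p\mapsto p^h$ are non-negative on $Q$, so
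$$\rho\ge(q_v^0-q_v^h)+q_v^h\ge(p_k^0-p_k^h)+p_h^h=1+p_k^0-p_k^h.$$
Moreover $p_k^0\ge1$ and $\sum_{h\ne k}p_k^h\le\Gamma p_k^0-1$. Averaging over $h$ gives
$$\rho\ge1+\frac{(n-1-\Gamma)p_k^0+1}{n-1}\ge2-b.\qquad\square$$

### 5.2 The Γ-model

The experiments in [19] use the budgeted uncertainty sets of Bertsimas and Sim [7]. Given nominal demands $\bar d^k>0$ and a relative deviation $\theta$, let
$$\mathcal D=\Big\{\big(\bar d^k(1+\theta\sigma^k)\big)_k:\sigma\in[-1,1]^K,\ \sum_k|\sigma^k|\le\Gamma\Big\}.$$
In the upward variant, one also requires $\sigma\ge0$.

**Proposition 14.** *Let $0<\theta\le\frac12$ and let $2\le\Gamma\le n$ be an integer. For both variants,*
$$\operatorname{gap}(stat,aff)=\operatorname{gap}_{ac}(stat,aff)=\frac{(1+\theta)n}{n+\theta\Gamma}.$$

*Proof.* All demands are positive, so $L_k=\{0\}$ in both cases of (8). Let $\rho_*$ be the claimed value, and let $z=(1+\theta\Gamma/n)\bar d\in\mathcal D$. Then $p_k=\hat z/z^k$ and $q_v=\rho_*\hat z$ are feasible with $\rho=\rho_*$.

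Conversely, consider any solution of (8). Regard $\sigma^h$ as the linear functional $p\mapsto(p^h/\bar d^h-p^0)/\theta$, and put $r_k=\bar d^kp_k$. Let $P$ and $a$ be the averages over $k$ of $r_k^0$ and of $\sigma^k(r_k)$. Let $b$ be the average of $\sigma^h(r_k)$ over ordered pairs $h\ne k$. The conditions $p_k^k=1$ and $r_k\in Q$ give
$$P+\theta a=1,\qquad a+(n-1)b\le\Gamma P.$$

For $h\ne k$ choose a vertex $v$ with $\sigma^k=\sigma^h=1$. Both $q_v-(1+\theta)r_k$ and $q_v-(1+\theta)r_h$ lie in $Q$. Hence $\rho\ge(1+\theta)r_k^0$. As $p^0\pm\sigma^h(p)\ge0$ on $Q$, we also have
$$2\rho\ge\big(q_v^0-\sigma^h(q_v)\big)+\big(q_v^0+\sigma^h(q_v)\big)\ge(1+\theta)\big(r_k^0-\sigma^h(r_k)+r_h^0+\sigma^h(r_h)\big).$$
Averaging yields $\rho/(1+\theta)\ge\max\{P,\ P+(a-b)/2\}$.

Put $x=a-\Gamma/(n+\theta\Gamma)$. Then $P=n/(n+\theta\Gamma)-\theta x$ and $a-b\ge(n+\theta\Gamma)x/(n-1)$. Therefore
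$$\frac\rho{1+\theta}\ge\frac n{n+\theta\Gamma}+\max\Big\{-\theta x,\ \Big(\frac{n+\theta\Gamma}{2(n-1)}-\theta\Big)x\Big\}.$$
Since $\theta\le\frac12$, the two coefficients of $x$ have opposite signs. The maximum is thus non-negative, and $\rho\ge\rho_*$. □

For $\theta=0.4$, $n=30$ and $\Gamma=2$, the supremum of the relative saving of affine over static routing is therefore $4/15$, or about 26.7%. The savings observed for these parameters in [19, Table 2] range from 6.6% to 10.1%.

### 5.3 The largest gaps

Al-Najjar et al. [1] prove that $opt_{stat}=O(\sqrt n)\,opt_{dyn}$. We need this bound with constant one and include a proof. We then show that each of the two gaps of affine routing can come within $\frac12$ of it.

**Proposition 15.** *For every $\mathcal D$, both $\operatorname{gap}(stat,aff)$ and $\operatorname{gap}(aff,dyn)$ are at most $\sqrt n$. If $n=m^2+m+1$ for a prime power $m$, then the following hold.*

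*(a) Some simplex has $\operatorname{gap}_{ac}(stat,aff)>\sqrt n-\frac12$.*

*(b) Some polytope containing the origin and a positive multiple of each unit vector has both $\operatorname{gap}(stat,aff)>\sqrt n-\frac12$ and $\operatorname{gap}_{ac}(aff,dyn)>\sqrt n-\frac12$.*

*Proof. Upper bound.* Let $z$ maximize $\sum_k\log z^k$ over $\mathcal D$. The optimality condition gives $\sum_kd^k/z^k\le n$ for all $d\in\mathcal D$. Put $\alpha=\sqrt n/2$ and $\theta_k=\min\{1,\alpha z^k/u_k\}$. Given a dynamic routing $f$ on $\mathcal D$ with capacities $x$, route commodity $k$ statically with the unit flow
$$\theta_k\frac{f^k(z)}{z^k}+(1-\theta_k)\frac{f^k(v_k)}{u_k}.$$
We have $\theta_kd^k/z^k\le\alpha$. From $\theta_k(1-\theta_k)\le\frac14$ we also get $(1-\theta_k)/u_k\le1/(4\alpha z^k)$. The load of arc $a$ is therefore at most $(\alpha+n/(4\alpha))x_a=\sqrt n\,x_a$. Thus $opt_{stat}\le\sqrt n\,opt_{dyn}$, which bounds both gaps.

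*Lower bounds.* Identify $K$ with the points of a projective plane of order $m$, and identify its $n$ lines $\ell$ with their incidence vectors. For $0\le\varepsilon\le1$, let $\mathcal D(\varepsilon)$ be the convex hull of the lines, the origin, and the vectors $\varepsilon e^k$. Define
$$\beta_\ell(d)=\frac1m\Big(\ell\cdot d-\frac1{m+1}\sum_kd^k\Big),\qquad\gamma_\ell=\beta_\ell+\frac\varepsilon{m(m+1)}.$$
The linear function $\beta_\ell$ equals one at $\ell$ and zero at all other lines. So the lines form a basis of $\mathbb R^K$, the polytope $\mathcal D(0)$ is a simplex, and $\sum_{\ell\ni k}\beta_\ell=\delta_k$. Checking the generators of $\mathcal D(\varepsilon)$ shows that $\gamma_\ell\ge0$ and $\sum_\ell\gamma_\ell\le1+2\varepsilon$ on this polytope.

Consider a solution of (8), in the general case if $\varepsilon>0$ and in the acyclic case if $\varepsilon=0$. For $k\in\ell$, the functional $\gamma_\ell$ is non-negative on $Q+L_k$. For $\varepsilon=0$ this holds because $0\le\gamma_\ell\le\delta_k$ on $\mathcal D(0)$. Consequently, for any two lines $\ell$ and $\ell'$, equal or not,
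$$\gamma_\ell(q_{\ell'})\ge\frac1{|\ell\cap\ell'|}\sum_{k\in\ell\cap\ell'}\gamma_\ell(p_k).$$
When we sum over $\ell'$, each $k\in\ell$ receives the weight $m+\frac1{m+1}=\frac n{m+1}$. Since $\sum_{\ell\ni k}\gamma_\ell(p_k)\ge p_k^k=1$, we obtain
$$n(1+2\varepsilon)\rho\ge\sum_{\ell,\ell'}\gamma_\ell(q_{\ell'})\ge\frac{n^2}{m+1}.$$
Now $n/(m+1)>\sqrt n-\frac12$. Taking $\varepsilon=0$ proves (a), and taking a small $\varepsilon>0$ proves the first inequality in (b).

For $\varepsilon>0$, the polytope $\mathcal D(\varepsilon)$ satisfies the condition of Theorem 9(a). So its affine and static costs agree in acyclic networks. Its static and dynamic costs are those of $\mathcal D(0)$, because the additional vectors are dominated by lines. Thus the second inequality in (b) follows from (a). □

## 6 Concluding Remarks

We have shown that the worst-case gap between two linear routing schemes in directed networks is the least norm of a conversion between them. For affine routing, this gives both gaps exactly for every demand polytope. It also identifies the polytopes for which affine routing never improves on static routing.

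Directed cycles matter for this comparison. In acyclic networks, equal costs are governed by the faces $\mathcal D_0^k$ together with the undominated vertices. In general networks, affine routing is always as expensive as static routing only when dynamic routing is too.

The networks we construct are very large, and they use arc directions in an essential way. Our results do not determine the gaps for networks of bounded size or for undirected capacities. Programs (8) and (10) also take the vertices of $\mathcal D$ as input. We leave open the complexity of computing the gaps when $\mathcal D$ is given by inequalities.
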